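# Robust Multi-Model Subset Selection Samples from a Posterior in High-Dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Multi-Model Subset Selection (RMSS) builds an ensemble of sparse regression models by minimizing a sum of trimmed squared losses. We determine the asymptotic joint law of the models in its global solution. We assume a fixed number of pervasive latent factors, independent Gaussian idiosyncratic noise, a model size and a number of retained rows proportional to the sample size $n$, and a number of predictors that is a sufficiently large power of $n$. Although RMSS uses no randomization, its distinct models then behave as independent draws from a Bayesian posterior for a trimmed regression on the unobserved factors.

For Gaussian factors and errors, this gives the exact asymptotic prediction error. With at least $n$, and at most polynomially many, distinct models, the excess error is of order $1/n$. For a nonzero signal, single-model robust best subset selection has excess error at least of order $(n\log n)^{-1/2}$, whenever it retains at least half of the rows and uses fewer predictors than retained rows. Averaging also turns hard trimming into logistic weighting, so a large ensemble whose models each discard half of the rows can have efficiency arbitrarily close to one. Its error stays bounded under any fraction below one half of polynomially bounded outliers in the response and factors, provided they do not depend on the idiosyncratic noise.

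## 1 Introduction

Genomic and spectroscopic studies measure many predictors on few samples. The predictors are often noisy readings of a few underlying processes, so many different subsets of them explain the response equally well. Some samples may also be outlying, and a useful method has to cope with both problems.

Single-model robust methods choose one subset of predictors and one subset of reliable rows. Christidis and Cohen Freue (2023) proposed RMSS, which fits several trimmed sparse models jointly, limits how often they may share a predictor, and averages them. They derived its finite-sample breakdown point and found in experiments that it generally predicts better than single-model robust methods. They also suggested that the ensemble wastes less of the sample, because each model may discard different rows.

A breakdown point does not explain either advantage. Indeed, the success of RMSS is puzzling. In their simulations each model selects 15 to 25 of 500 predictors from at most 50 rows, a setting in which subset selection overfits severely. Randomized ensembles can be analyzed because their members are independent given the data, but the members of an RMSS ensemble solve one joint combinatorial problem.

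In this article we show that the optimization itself acts as a sampler. We study the global solution in a factor model with independent Gaussian idiosyncratic noise, when the model size is proportional to $n$ and the number of predictors is a large power of $n$. Theorem 1 identifies the joint law of the models with that of a sample from an explicit posterior. For Gaussian factors and errors, Theorems 2 and 3 then establish both advantages for large ensembles. They converge at a faster rate than robust best subset selection, and they recover information that a single trimmed fit loses.

Section 2 reviews related work and Section 3 gives the sampling law. Section 4 derives its consequences for prediction, efficiency and robustness. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Literature Review

Let $y\in\mathbb R^n$ be the response and $X\in\mathbb R^{n\times p}$ the matrix of predictors, with rows $x_i^T$. RMSS solves

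$$
\min_{\beta^g,\,I^g}\ \sum_{g=1}^G\sum_{i\in I^g}(y_i-x_i^T\beta^g)^2
\quad\text{subject to}\quad
\|\beta^g\|_0\le t,\quad |I^g|\ge h,\quad \#\{g:\beta_j^g\ne0\}\le u
\tag{1}
$$

for all $g$ and $j$. It predicts with the average $\bar\beta$ of the $G$ fitted vectors. The case $G=1$ is Robust Best Subset Selection (RBSS; Thompson, 2022). The case $h=n$ is Multi-Model Subset Selection (Christidis, Van Aelst and Zamar, 2022).

### 2.1 Single-Model Methods

The usual risk bounds for best subset selection require $t\log(p/t)$ to be small relative to $n$. Verzelen (2012) showed that minimax risks deteriorate sharply beyond this range, and Mazumder, Radchenko and Dedieu (2023) studied overfitting at low signal levels. Fan, Shao and Zhou (2018) approximated the law of the largest spurious correlation for small $t$. Gamarnik and Zadik (2022) analyzed the optimal loss with binary coefficients and independent predictors. These results do not give the law of the selected coefficients or retained rows when $t$ is proportional to $n$.

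RBSS uses the loss of least trimmed squares (LTS; Rousseeuw, 1984), whose Gaussian efficiency is about 7% when half of the rows are trimmed. Higher efficiency is usually obtained by changing the loss, as in MM-estimation (Yohai, 1987). Blondel et al. (2020) soften the trimming by explicit regularization. In our setting soft trimming arises with no change to the loss.

### 2.2 Ensemble Methods

Exact risks are known for ensembles built by randomization, including least squares on random subspaces (Ho, 1998; LeJeune, Javadi and Baraniuk, 2020) and subsampled M-estimators (Koriyama et al., 2024). Bunea, Strimas-Mackey and Wegkamp (2022) showed that dense interpolation can predict well in factor models.

For optimized ensembles, Christidis, Van Aelst and Zamar (2026) bound the empirical prediction variance in terms of predictor overlap, and compare risks in a two-predictor example. Christidis, Pyneeandee and Cohen Freue (2026) extend the methodology to cellwise outliers. We know of no earlier limit law for the solution of (1) with $p\gg n$.

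Our argument draws on two established ideas. The best values of some random combinatorial problems behave like the smallest of many independent variables (Derrida, 1981; Borgs, Chayes and Pittel, 2001). Keeping the independent simulations that best match the data yields posterior or fiducial samples (Biau, Cérou and Guyader, 2015; Hannig et al., 2016). In (1) the predictor subsets play the role of the simulations. The difficulty is that the candidates share both columns and rows.

## 3 The Sampling Law of RMSS

We assume that

$$
X=F\Lambda+\Xi. \tag{2}
$$

Here $F\in\mathbb R^{n\times k}$ holds the unobserved factors, with rows $f_i^T$, and $\Lambda\in\mathbb R^{k\times p}$ holds the loadings, with columns $\lambda_j$. The entries of $\Xi$ are independent standard normal. The fitted values of (1) are unchanged by rescaling a predictor, so unit variances are only a normalization.

In this section $y$, $F$ and $\Lambda$ are deterministic. Fix $k\ge1$, $0<\tau<\kappa\le1$, $c_0>0$ and $b\ge1$. Norms are Euclidean or operator norms.

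**(A1)** $t=\lfloor\tau n\rfloor$ and $h=\lfloor\kappa n\rfloor$. The ratio $B=G/u$ is an integer with $B\le n^b$.

**(A2)** $\|\lambda_j\|\le1/c_0$ for all $j$, and $\Gamma:=\Lambda\Lambda^T/p\succeq c_0\mathbf I_k$.

**(A3)** $\|(y,F)\|\le n^b$. For every set $J$ of at least $h-c_0n$ rows, every $x\in\mathbb R$ and every $\theta\in\mathbb R^k$,
$$\|xy_J-F_J\theta\|^2\ge c_0n(x^2+\|\theta\|^2).$$

Assumption (A2) allows blocks of correlated predictors and a fixed fraction of pure noise predictors. Assumption (A3) is a quantitative general position condition. It imposes no model on $y$ and allows gross outliers in both $y$ and $F$.

Write $\varphi(\cdot\,;\Sigma)$ for the $N(0,\Sigma)$ density. Let $\Pi$ be the following law of $(S,I,\theta,r)$. The set $S$ is uniform among the $t$-subsets of predictors. Independently, the $h$-subset of rows $I$, the vector $\theta\in\mathbb R^k$ and the scale $r>0$ have density

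$$
\pi(I,\theta,r)\ \propto\
\underbrace{\det(F_I^TF_I)^{1/2}\,r^{t-1}\varphi(\theta;r^2\Gamma)}_{\text{prior}}\
\underbrace{r^{-h}\exp\Big(-\frac{\|y_I-F_I\theta\|^2}{2r^2}\Big)}_{\text{likelihood}} .
\tag{3}
$$

This is the posterior of an analyst who observes the factors, models $h$ unknown rows by $y_i\sim N(f_i^T\theta,r^2)$, and gives the remaining responses a flat density. Posteriors over sets of outliers go back to Box and Tiao (1968). The prior on $(\theta,r)$ approximates the one induced on $(\Lambda\beta,\|\beta\|)$ by a flat prior on $t$ coefficients.

**Theorem 1** (Sampling Law of RMSS). *There is a constant $a=a(k,\tau,\kappa,c_0,b)$ with the following property. Fix $a'\ge a$, let $n^a\le p\le n^{a'}$, and assume (2) and (A1)–(A3). On an extension of the probability space, there are a random probability measure $\Pi'$ and variables $(S^g,I^g,\theta^g,r^g)$, $1\le g\le B$, which given $\Pi'$ are independent with law $\Pi'$, such that:*

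*(I) For every event $E$,*
$$|\Pi'(E)-\Pi(E)|\le Cn^{-1/3}\Pi(E)+\epsilon_n,$$
*where $\epsilon_n$ is nonrandom and decays faster than every power of $n$.*

*(II) With probability tending to one, the solution of (1) is unique up to order. It consists of $B$ models with disjoint supports, each repeated $u$ times. Listed in random order, these models have supports $S^g$, retained rows $I^g$, and coefficients satisfying*
$$\|\Lambda\hat\beta^g-\theta^g\|+\big|\,\|\hat\beta^g\|-r^g\big|\le 1/n .$$

*(III) If $B=o(n^{1/3})$, one can take $\Pi'=\Pi$.*

*All bounds are uniform over $y$, $F$ and $\Lambda$ satisfying the assumptions.*

The proof is in Appendices A–C. We first compute the probability that one candidate $(S,I)$ fits almost exactly, and find that it is proportional to its posterior mass. We then show that such candidates are unlikely to share even one predictor, so they form approximately a Poisson process. The key estimate is that, outside an exceptional event, revealing $j$ columns multiplies the probability of an almost exact fit by at most $n^{Cj}$. This is why polynomially many predictors suffice.

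The theorem includes best subset selection and RBSS as the case $B=1$. It also shows that rows and columns are selected very differently. The retained rows follow a robust posterior, while each support is asymptotically uniform. In this regime the global solution is therefore a random subspace ensemble, and the inclusion of a predictor in a model is not evidence of its relevance.

## 4 Prediction Error, Efficiency and Robustness

We now assume that the rows are independent, with

$$
y_i=f_i^T\theta_0+e_i,\qquad f_i\sim N(0,\mathbf I_k),\qquad e_i\sim N(0,\sigma^2). \tag{4}
$$

Here $F$, $e$ and $\Xi$ are independent, and $\theta_0$ and $\sigma>0$ are fixed. The mean squared prediction error of $\beta$ on a new observation is $\sigma^2+\mathcal E(\beta)$, where

$$
\mathcal E(\beta)=\|\Lambda\beta-\theta_0\|^2+\|\beta\|^2 .
$$

Let $\zeta\sim N(0,1)$. For $\kappa<1$, define $\gamma>0$, $\mu\in\mathbb R$ and a weight function $w$ by

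$$
w(x)=\frac1{1+\exp\{x^2/(2\gamma^2)-\mu\}},\qquad
\mathbb E\,w(\zeta)=\kappa,\qquad
\mathbb E\,\zeta^2w(\zeta)=(\kappa-\tau)\gamma^2 .
\tag{5}
$$

For $\kappa=1$, put $w\equiv1$ and $\gamma^2=1/(1-\tau)$. In both cases let

$$
\operatorname{eff}(\kappa,\tau)=\frac{\{\mathbb E\,\zeta^2w(\zeta)\}^2}{\mathbb E\,\zeta^2w(\zeta)^2}.
$$

**Proposition 1** (Soft Trimming). *Let $\kappa<1$. The equations (5) have a unique solution. Moreover, $\operatorname{eff}(\kappa,\tau)$ exceeds the LTS efficiency $\mathbb E\,\zeta^2\mathbf 1(|\zeta|\le z_\kappa)$, where $\mathbb P(|\zeta|\le z_\kappa)=\kappa$, and it tends to one as $\tau\uparrow\kappa$.*

**Theorem 2** (Prediction Error of RMSS). *Assume (2), (4), (A1), (A2) and $n^a\le p\le n^{a'}$, where $a$ is a sufficiently large constant and $a'$ is fixed.*

*(I) $B\|\bar\beta\|^2\to\sigma^2\gamma^2$ in probability, and $\Lambda\bar\beta-\theta_0=O_P(n^{-1/2})$. Hence*
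$$\mathcal E(\bar\beta)=\frac{\sigma^2\gamma^2+o_P(1)}{B}+O_P(1/n).$$

*(II) If $B\to\infty$, the fraction of models that retain a given row $i$ is $w(e_i/\sigma)+o_P(1)$, and*
$$\sqrt n\,(\Lambda\bar\beta-\theta_0)\ \xrightarrow{d}\ N\Big(0,\frac{\sigma^2}{\operatorname{eff}(\kappa,\tau)}\mathbf I_k\Big).$$
*If $B/n\to\infty$, then $n\,\mathcal E(\bar\beta)\xrightarrow{d}\sigma^2\chi_k^2/\operatorname{eff}(\kappa,\tau)$.*

*(III) Fix $\alpha\le\alpha_0<\min(\kappa,1-\kappa)$. Before $X$ is formed by (2), replace at most $\alpha n$ rows of $(y,F)$ by vectors of norm at most $n^b$. These may depend on the clean $(y,F)$ but not on $\Xi$. Then*
$$\mathcal E(\bar\beta)\le C(\alpha+1/B)+o_P(1),$$
*where $C$ and $a$ may depend on $\alpha_0$, but not on $\alpha$ or on the outliers.*

Least squares on the true factors has an excess error that, multiplied by $n$, converges in law to $\sigma^2\chi_k^2$. Thus $\operatorname{eff}(\kappa,\tau)$ is the efficiency of a large ensemble relative to an oracle that observes the factors. Without trimming it equals one, even though every model nearly interpolates the data.

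With $\kappa=1/2$, part (III) allows any contamination fraction below one half. The efficiency can still be arbitrarily close to one, whereas LTS on the true factors attains about 7%. The gain arises because the models retain different rows, as Christidis and Cohen Freue anticipated.

The next result shows that tuning cannot make a single model competitive.

**Theorem 3** (Lower Bound for RBSS). *Assume (2), (4), (A2), $\theta_0\ne0$ and $n\le p\le n^{a'}$. There is $c>0$ such that, with probability tending to one, simultaneously for all $n/2\le h\le n$ and $1\le t<h$, every RBSS solution satisfies*
$$\mathcal E(\hat\beta)\ge c\,(n\log n)^{-1/2}.$$

Because the bound is simultaneous, it covers every data-driven choice of $(t,h)$ in this range. Under the assumptions of both theorems, the ratio of the ensemble's excess error to that of the best RBSS fit tends to zero once $B/\sqrt{n\log n}\to\infty$. The proofs are in Appendices D and E.

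## 5 Summary and Future Works

In factor models with Gaussian idiosyncratic noise, proportional model sizes and sufficiently many predictors, the global solution of RMSS is asymptotically a posterior sample. Each model carries a posterior draw of the factor coefficients and a noise component of constant size. Disjoint supports make the noise components average out, which leaves the posterior mean.

The results have several limits. We have not optimized the exponent $a$, and the proof does not cover $p$ proportional to $n$. The results concern the global solution, and a local solution found from a stepwise start may select variables quite differently. For fixed $B$ the excess error does not vanish, so the rate advantage needs a growing ensemble. Finally, Theorem 2(III) is not a breakdown point result, since its outliers cannot depend on $\Xi$. Extending the sampling law to proportional $p$ and to local solutions would bring it closer to practice.

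## Appendix A: One Candidate Model

In Appendices A–C, the constants $c$ and $C$ depend only on $(k,\tau,\kappa,c_0,b)$, and $n$ is large. A quantity is *negligible* if it decays faster than every power of $n$, uniformly. For measures, $P_1\approx P_2$ means that $|P_1(E)-P_2(E)|$ is at most $Cn^{-1/3}P_2(E)$ plus a negligible term, for all $E$. We use standard tail bounds for chi-squared variables, uniform points on spheres and singular values of Gaussian matrices.

Let $\nu=h-t$. For an $h$-subset $I$, let $H=F_I^TF_I$. Let $\hat\theta$ and $\rho$ be the coefficient vector and residual norm from regressing $y_I$ on $F_I$. By (A3),

$$
c_0n\mathbf I_k\preceq H\preceq n^{2b}\mathbf I_k,\qquad
c_0n(1+\|\hat\theta\|^2)\le\rho^2\le n^{2b}.
\tag{6}
$$

In particular $\sqrt\nu\,\hat\theta/\rho$ is bounded, so

$$m_I:=\rho^{-\nu}\varphi(\sqrt\nu\,\hat\theta/\rho;\Gamma)\asymp\rho^{-\nu}.$$

Define a law $\Pi_0$ as follows. Independently, draw $S$ uniformly, $I$ with probability proportional to $m_I$, $s>0$ with $s^2\sim\chi^2_{\nu-k+1}$, and $z\sim N(0,\mathbf I_k)$. Then set

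$$
r=\rho/s,\qquad \theta=\hat\theta-rH^{-1/2}z. \tag{7}
$$

Call $(s,z)$ *typical* if $|s^2/\nu-1|\le n^{-1/3}$ and $\|z\|\le n^{1/6}$. This fails with negligible probability.

**Lemma 1.** $\Pi_0\approx\Pi$.

*Proof.* In the variables (7), the density (3) is proportional to
$$\rho^{-\nu}s^{\nu-1}e^{-s^2/2-\|z\|^2/2}\,\varphi(s\hat\theta/\rho-H^{-1/2}z;\Gamma).$$
Hence $d\Pi/d\Pi_0$ is proportional to
$$(s/\sqrt\nu)^{k-1}\,\frac{\varphi(s\hat\theta/\rho-H^{-1/2}z;\Gamma)}{\varphi(\sqrt\nu\,\hat\theta/\rho;\Gamma)}.$$
By (6), this is $1+O(n^{-1/3})$ for typical $(s,z)$, and is at most $C(s/\sqrt\nu)^{k-1}$ everywhere. ∎

**Decomposition of the loss.** Fix a candidate $(S,I)$ with $|S|=t$ and $|I|=h$. Let $\hat\beta$ and $d$ be the coefficient vector and residual norm from regressing $y_I$ on $X_{I,S}$.

Let $W$ and $y^\perp$ be the projections of $\Xi_{I,S}$ and $y_I$ onto the orthogonal complement of the columns of $F_I$. Put
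$$Z=H^{-1/2}F_I^T\Xi_{I,S},\qquad L=\Lambda_S+H^{-1/2}Z.$$
Then $X_{I,S}=F_IL+W$. The matrices $Z$ and $W$ are independent and standard Gaussian, the latter on a space of dimension $h-k$.

Let $\beta_0$ and $d_0$ be the coefficient vector and residual norm from regressing $y^\perp$ on $W$. Put $\Delta=\hat\theta-L\beta_0$. The squared loss at $\beta_0+v$ is
$$d_0^2+\|Wv\|^2+(\Delta-Lv)^TH(\Delta-Lv).$$
Minimizing over $v$ gives

$$
d^2=d_0^2+\Delta^TV^{-1}\Delta,\qquad V=H^{-1}+L(W^TW)^{-1}L^T. \tag{8}
$$

In the polar decomposition of $W$, the orthonormal factor is Haar distributed and independent of $W^TW$. Therefore
$$\beta_0=(\rho^2-d_0^2)^{1/2}(W^TW)^{-1/2}v_0,$$
where $v_0$ is uniform on the unit sphere and $d_0$, $v_0$ and $W^TW$ are independent.

Write $\beta_0=r_0\omega$ with $\|\omega\|=1$. Define $s$ by $r_0=(\rho^2-d_0^2)^{1/2}/s$, and set $z=Z\omega$. By rotation invariance, $d_0,s,\omega,z$ are independent, $\omega$ is uniform, and

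$$
d_0^2/\rho^2\sim\operatorname{Beta}\big(\tfrac{\nu-k}2,\tfrac t2\big),\qquad
s^2\sim\chi^2_{\nu-k+1},\qquad z\sim N(0,\mathbf I_k).
$$

In these variables,

$$
\Delta=\hat\theta-r_0\Lambda_S\omega-r_0H^{-1/2}z. \tag{9}
$$

We attach to the candidate the pair $(\theta,r)$ given by (7).

Call $S$ *balanced* if $\Gamma_S=\Lambda_S\Lambda_S^T/t$ satisfies $\|\Gamma_S-\Gamma\|\le n^{-1/3}$. By Hoeffding's inequality for sampling without replacement, the fraction of unbalanced sets is negligible. For balanced $S$, let $\mathcal R$ be the event that $(s,z)$ is typical and

$$
\|\Xi_{I,S}\|\le C\sqrt n,\qquad \sigma_{\min}(W)\ge c\sqrt n,\qquad \|V-(t/\nu)\Gamma\|\le Cn^{-1/3}.
$$

Then $\mathbb P(\mathcal R^c)$ is negligible. For the last condition, the first gives $LL^T=t\Gamma+O(n^{2/3})$. Given $L$, the inverse of $L(W^TW)^{-1}L^T$ is Wishart with $\nu$ degrees of freedom and scale $(LL^T)^{-1}$ (Muirhead, 1982, Theorem 3.2.11), and so concentrates around $\nu(LL^T)^{-1}$. The event $\mathcal R$ depends only on $(W^TW,v_0,Z)$, so it is independent of $d_0$.

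Call $\delta$ *admissible* if $n^{-a_2}\le\delta\le n^{-a_1}$. Here $a_1$ is a sufficiently large constant and $a_2$ is any fixed number. The constants $c,C$ will depend on neither. Put
$$A=\{d\le\delta\}\subset A_0=\{d_0\le\delta\}.$$
On $A\cap\mathcal R$ we have $\|\Delta\|\le C\delta$ and $\|\hat\beta-\beta_0\|\le C\delta/\sqrt n$. Since $\|\Lambda_S\|\le C\sqrt n$, equations (6) and (9) give

$$
\|\Lambda_S\hat\beta-\theta\|+\big|\,\|\hat\beta\|-r\big|\le C\delta,\qquad c\le\|\hat\beta\|\le n^C. \tag{10}
$$

**Lemma 2.** *There is $K_n$, independent of $(S,I,\delta)$ and with $|\log K_n|\le Cn$, such that $q_I=K_n\delta^\nu m_I$ has the following properties for admissible $\delta$.*

*(I) $q_I\asymp(\delta/\rho)^k\,\mathbb P(A_0)$.*

*(II) For balanced $S$, $\ q_I^{-1}\mathbb P(A,\ (s,z)\in\cdot\,)\approx\mathbb P((s,z)\in\cdot\,)$.*

*Proof.* Let $\mathcal B$ be the beta function and $\upsilon_k$ the volume of the unit ball in $\mathbb R^k$. Set
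$$K_n=\upsilon_k\det(t\Gamma)^{1/2}\,\frac{\mathcal B(\frac{\nu-k}2,\frac k2+1)}{\mathcal B(\frac{\nu-k}2,\frac t2)}.$$
On $[0,\delta]$ the density of $d_0$ is

$$
(1+O(\delta^2))\,\frac{2x^{\nu-k-1}}{\rho^{\nu-k}\,\mathcal B(\frac{\nu-k}2,\frac t2)}. \tag{11}
$$

Integration and Stirling's formula give (I) and the bound on $K_n$.

Since $\rho/\delta$ is polynomially bounded, (I) shows that $\mathbb P(A_0\cap\mathcal R^c)/q_I$ is negligible. On $\mathcal R$, the event $A$ lies between the two events obtained by replacing $V$ in (8) with $(1\pm Cn^{-1/3})(t/\nu)\Gamma$. It suffices to treat these two events, for typical $(s,z)$.

Given $d_0=x\le\delta$, each of them says that $\Delta$ lies in a centered ellipsoid of volume

$$
(1+O(n^{-1/3}))\,\upsilon_k\det(t\Gamma/\nu)^{1/2}(\delta^2-x^2)^{k/2}. \tag{12}
$$

The density of $\Lambda_S\omega$ at $v$ is proportional to $(1-v^T\Gamma_S^{-1}v/t)_+^{(t-k-2)/2}$. On bounded sets it equals $(1+O(n^{-1/3}))\varphi(v;\Gamma)$. By (9), the density of $\Delta$ on the ellipsoid, given $(d_0,s,z)$, is therefore

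$$
(1+O(n^{-1/3}))\,(\sqrt\nu/\rho)^k\,\varphi(\sqrt\nu\,\hat\theta/\rho;\Gamma). \tag{13}
$$

Multiply (11)–(13) and integrate over $x\in[0,\delta]$. The result is $(1+O(n^{-1/3}))q_I$, uniformly over typical $(s,z)$. ∎

## Appendix B: Overlapping Candidates

Let $S$ be balanced and $\delta$ admissible. We remove two exceptional events from $A\cap\mathcal R$.

First, let $\mathcal G_1$ be the event that

$$
\|W^Ty^\perp\|_\infty\le C_1\rho\sqrt{\log n},\qquad
\min_j|\omega_j|\ge n^{-C_1},\qquad
\min_{|U|\ge t/2}\|\omega_U\|\ge c .
$$

Given $A_0$, both $\omega$ and the direction of $W^Ty^\perp$ are uniform on the sphere. The conditional probability that $\mathcal G_1$ fails while $\|W\|\le C\sqrt n$ can thus be made smaller than any prescribed power of $n$ by increasing $C_1$.

Given $W$, the vector $\Delta$ is Gaussian with covariance $r_0^2H^{-1}$. When $r_0\ge c$, this gives $\mathbb P(\|\Delta\|\le C\delta\mid W)\le n^C\delta^k$. By Lemma 2(I), we can therefore fix $C_1$, independently of $\delta$, so that

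$$
\mathbb P(A\cap\mathcal R\cap\mathcal G_1^c)\le n^{-b-2}q_I. \tag{14}
$$

**Lemma 3.** *Let $T\subset S$ have size $j$, with $1\le j<t$, and let $\Xi_T$ denote these columns of $\Xi$ with all $n$ rows. Then*
$$\mathbb P(A\cap\mathcal R\cap\mathcal G_1\mid\Xi_T)\le n^{Cj}q_I .$$

*Proof.* Let $\rho_T$ be the distance from $y^\perp$ to the span of $W_T$. On the event in question,

$$
\rho^2-\rho_T^2\le\frac{\|W_T^Ty^\perp\|^2}{\sigma_{\min}(W)^2}\le\rho^2\,\frac{Cj\log n}n,
\qquad
\rho_T\ge\sigma_{\min}(W)\,r_0\|\omega_{S\setminus T}\|\ge c\rho\|\omega_{S\setminus T}\|.
$$

These inequalities imply

$$
(\rho/\rho_T)^\nu\le n^{Cj}. \tag{15}
$$

For $j\le cn/\log n$, this follows from the first inequality. For $cn/\log n<j\le t/2$, the second gives the bound $C^n$. For $j>t/2$, it gives $n^{Cn}$. Condition (15) depends only on $\Xi_T$, so we may assume that it holds.

Given $\Xi_T$, the ratio $d_0^2/\rho_T^2$ has law $\operatorname{Beta}(\frac{\nu-k}2,\frac{t-j}2)$. This is stochastically larger than $\operatorname{Beta}(\frac{\nu-k}2,\frac t2)$. By (11) and (15),

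$$
\mathbb P(A_0\mid\Xi_T)\le\frac{(\delta/\rho_T)^{\nu-k}}{\frac{\nu-k}2\,\mathcal B(\frac{\nu-k}2,\frac t2)}\le n^{Cj}\,\mathbb P(A_0).
$$

Given $W$ and $\Xi_T$, the vector $\Delta$ is Gaussian with covariance $r_0^2\|\omega_{S\setminus T}\|^2H^{-1}$. For every $W$ compatible with the event, this is at least $n^{-C}\mathbf I_k$. Hence $\|\Delta\|\le C\delta$ has conditional probability at most $n^C\delta^k$. Multiply the two bounds and apply Lemma 2(I). ∎

Second, let $S^\circ$ be $S$ without its largest element, and put $\ell_0=\lfloor n\min\{c_0,(\kappa-\tau)/4\}\rfloor$. Let $\mathcal G_2$ be the event that, for every $J\subset I$ of size $h-\ell_0$, the projection of $\Xi_{J,S^\circ}$ orthogonal to $(y_J,F_J)$ has least singular value at least $n^{-C_2}$.

This singular value is at least $t^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is a $\chi$ variable with at least $\nu/2$ degrees of freedom, and $\mathbb P(\chi_m\le x)\le x^m$. Thus
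$$\mathbb P(\mathcal G_2^c)\le2^n\,t\,(\sqrt t\,n^{-C_2})^{\nu/2}.$$
By Lemma 3 with $T=S^\circ$, the ratio $\mathbb P(A\cap\mathcal R\cap\mathcal G_1\cap\mathcal G_2^c)/q_I$ is negligible for a large constant $C_2$.

Define $A^*_{S,I}=A\cap\mathcal R\cap\mathcal G_1\cap\mathcal G_2$, which depends only on $\Xi_{I,S}$. Together with (14) and Lemma 2, we have shown that

$$
\mathbb P(A\setminus A^*_{S,I})\le2n^{-b-2}q_I,\qquad \mathbb P(A^*_{S,I})\le2q_I. \tag{16}
$$

For unbalanced $S$, put $A^*_{S,I}=\emptyset$. It remains to treat candidates with the same support and different rows.

**Lemma 4.** $\displaystyle\sum_{I'\ne I}\mathbb P(A^*_{S,I}\cap A^*_{S,I'})\le n^{-b-2}q_I$.

*Proof.* Condition on a value of $\Xi_{I,S}$ in $A^*_{S,I}$. We first show that

$$
\sigma_{\min}(X_{J,S})\ge n^{-C}\quad\text{for all }J\subset I\text{ with }|J|=h-\ell_0. \tag{17}
$$

By $\mathcal G_1$, no coordinate of $\hat\beta$ vanishes. Any unit vector $v$ can therefore be written as $v^\circ+x\hat\beta$, with $v^\circ$ supported on $S^\circ$. Let $P$ be the projection orthogonal to $F_J$, and put $\eta=\|P(\Xi_{J,S}v^\circ+xy_J)\|$.

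By $\mathcal G_2$, $\|v^\circ\|\le n^{C_2}\eta$. Since $\|Py_J\|\ge1$ by (A3), we also have $|x|\le\eta+C\sqrt n\|v^\circ\|\le n^C\eta$. Then $1\le\|v^\circ\|+|x|\|\hat\beta\|$ gives $\eta\ge n^{-C}$. Finally,
$$\|X_{J,S}v\|\ge\eta-|x|\delta\ge\eta/2,$$
which proves (17).

Now let $|I'\setminus I|=\ell\ge1$ and $J=I\cap I'$. By (17) and interlacing, at most $(\ell-\ell_0)_+$ eigenvalues of $X_{J,S}^TX_{J,S}$ are below $n^{-2C}$. Hence the set
$$\{v:\ c\le\|v\|\le n^C,\ \|X_{J,S}(v-\hat\beta)\|\le2\delta\}$$
contains an $n^C\delta$-net of at most $(n^C/\delta)^{(\ell-\ell_0)_+}$ points.

If $A^*_{S,I'}$ occurs, its least squares vector lies in this set, and $\|X_{I',S}\|\le n^C$. Some net point then has residuals of size at most $n^C\delta$ on all rows of $I'\setminus I$. For a fixed net point $v$, these $\ell$ residuals are independent normal variables with standard deviation $\|v\|\ge c$.

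The conditional probability of $A^*_{S,I'}$ is thus at most $n^{C\ell}\delta^{\min(\ell,\ell_0)}$. There are at most $n^{2\ell}$ such sets $I'$, and $\min(\ell,\ell_0)\ge c\ell$. The sum over $I'$ is at most $\sum_{\ell\ge1}(n^C\delta^c)^\ell$, which is below $n^{-b-2}/2$ when $a_1$ is large. Now apply (16). ∎

## Appendix C: Proof of Theorem 1

Choose $\delta$ so that
$$Q:=\binom pt\sum_Iq_I=n^{b+1}.$$
By (6) and Lemma 2, $|\log\delta+(t/\nu)\log p|\le C\log n$. For large $a$, every number in $[\delta/2,\delta]$ is therefore admissible.

Represent a candidate by the point $(S,I,\Xi_S)$. Let $\mathcal N$ be the point process of candidates with $d\le\delta$, and $\mathcal N^*$ that of candidates for which $A^*_{S,I}$ occurs. The expected number of points in $\mathcal N\setminus\mathcal N^*$ tends to zero. For balanced sets this follows from (16). For the negligible fraction of unbalanced sets it follows from $A\subset A_0$ and Lemma 2(I).

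**Poisson approximation.** Define

$$
b_1=\sum_{S\cap S'\ne\emptyset}\ \sum_{I,I'}\mathbb P(A^*_{S,I})\,\mathbb P(A^*_{S',I'}),\qquad
b_2=\sum_{\substack{(S,I)\ne(S',I')\\ S\cap S'\ne\emptyset}}\mathbb P(A^*_{S,I}\cap A^*_{S',I'}).
$$

The fraction of pairs $(S,S')$ with $|S\cap S'|\ge j$ is at most $(t^2/p)^j$. The two events are independent given $\Xi_{S\cap S'}$. Lemmas 3 and 4 therefore give

$$
b_1\le4Q^2t^2/p,\qquad b_2\le2Q^2\sum_{j\ge1}(n^Ct^2/p)^j+Qn^{-b-2}.
$$

Both tend to zero when $a$ is large.

We apply the Chen–Stein method for point processes (Barbour and Brown, 1992). For a finite measure $m$ and a set $E$ of configurations, it supplies a function $f$ whose differences $D_xf(\xi)=f(\xi+\delta_x)-f(\xi)$ satisfy $|D_xf|\le1$ and

$$
\mathbf 1_E(\xi)-\operatorname{Poisson}_m(E)=\int D_xf(\xi)\,m(dx)-\int D_xf(\xi-\delta_x)\,\xi(dx).
$$

Here $\delta_x$ is a point mass. Take $\xi=\mathcal N^*$ and $m=\mathbb E\mathcal N^*$, and take expectations. Both terms become sums over $(S,I)$.

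To compare corresponding summands, resample the columns in $S$ conditionally on $A^*_{S,I}$, and let $x$ be the resulting point. The original configuration equals the new one with $x$ removed, unless one of these two has a point whose support meets $S$. Summing shows that the total variation distance from $\mathcal N^*$ to $\operatorname{Poisson}_m$ is at most $2(b_1+b_2)$.

Consequently $\mathcal N$ can be coupled to equal a Poisson process with mean measure $\mathbb E\mathcal N$, with probability tending to one. With probability tending to one, its points also satisfy (10) and have pairwise disjoint supports.

**The best $B$ candidates.** The Poisson process has $(1+o(1))n^{b+1}$ points on average. The expected number with $d\le\delta/2$ is $(1+o(1))2^{-\nu}n^{b+1}$. For each candidate, $d^2$ is a nonconstant rational function of Gaussian variables, so $d$ has no atoms. Thus, with probability tending to one, the $(B+1)$-th smallest value $\delta'$ of $d$ exists and lies in $[\delta/2,\delta]$.

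Given $\delta'$, the best $B$ points in random order are independent. Their common law is the normalized restriction of $\mathbb E\mathcal N$ to $\{d\le\delta'\}$. Let $\Pi'$ be the induced law of $(S,I,\theta,r)$. Lemma 2 at level $\delta'$ gives $\Pi'\approx\Pi_0$, and Lemma 1 gives $\Pi'\approx\Pi$. If there is no such $\delta'$, set $\Pi'=\Pi$ and draw a fresh sample. This proves (I).

**Identification of the solution.** Consider a feasible model in (1) with loss at most $\delta^2$. If it used fewer than $t$ predictors or more than $h$ rows, it would produce two points of $\mathcal N$ with overlapping supports. Its support and retained rows therefore form one of the candidates in $\mathcal N$.

Each such candidate can be used at most $u$ times. The objective is thus at least $u$ times the sum of the $B$ smallest values of $d^2$. This value is attained because the supports are disjoint. Equality forces these candidates and their least squares coefficients. Together with (10), this proves (II).

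By (I), the total variation distance between $(\Pi')^{\otimes B}$ and $\Pi^{\otimes B}$ is $O(Bn^{-1/3})$. This proves (III). ∎

## Appendix D: Proofs of Proposition 1 and Theorem 2

### Proof of Proposition 1

For each $\gamma$, the equation $\mathbb Ew=\kappa$ determines a smooth function $\mu(\gamma)$ with $\mu'(\gamma)<0$. The quantity $\gamma^{-2}\mathbb E\zeta^2w$ is $2\kappa$ times the mean of the density proportional to
$$\frac{x^{-1/2}e^{-\gamma^2x}}{1+e^{x-\mu(\gamma)}},\qquad x>0.$$
Up to a constant, the derivative of its logarithm in $\gamma$ is $-2\gamma x+\mu'(\gamma)/(1+e^{\mu-x})$. This is strictly decreasing in $x$, so its covariance with $x$ is negative. Hence

$$
\frac d{d\gamma}\big(\gamma^{-2}\mathbb E\zeta^2w\big)<0. \tag{18}
$$

Since $0<w<1$ and $\mathbb Ew=\kappa$, we have
$$\mathbb E\zeta^2\mathbf 1(|\zeta|\le z_\kappa)\le\mathbb E\zeta^2w\le1.$$
So $\gamma^{-2}\mathbb E\zeta^2w$ decreases from $\infty$ to $0$, which gives existence and uniqueness. The inequality $w^2<w$ gives $\operatorname{eff}>\mathbb E\zeta^2w$, and hence the comparison with LTS. As $\tau\uparrow\kappa$, we have $\gamma\to\infty$ and $w\to\kappa$ pointwise, so $\operatorname{eff}\to1$. ∎

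### Proof of Theorem 2

**Reduction to the posterior.** Fix $c'>0$. By the uniform law of large numbers over slabs, there is $c''>0$ such that, with probability tending to one, each unit vector has inner product at most $c''$ in absolute value with at most $c'n/2$ of the clean rows $(y_i,f_i)$. Every set of $c'n$ clean rows then has Gram matrix at least $cn\mathbf I_{k+1}$.

After adjusting $c_0$ and $b$, this gives (A3). It does so also in part (III), because $\alpha_0<\kappa$. We may thus apply Theorem 1 conditionally on $(y,F)$.

Some $I$ consists of clean rows and has $\rho^2\le Cn$. Since $m_I\asymp\rho^{-\nu}$ and there are at most $2^n$ sets, those with $\rho^2>C'n$ have negligible total probability for large $C'$. By (6), (7) and Lemma 1, there is a fixed compact box $\mathcal K\subset\mathbb R^k\times(0,\infty)$ such that $\Pi((\theta,r)\notin\mathcal K)$ is negligible. All $B$ draws therefore lie in $\mathcal K$ with probability tending to one. We enlarge $\mathcal K$ so that $\eta_0=(\theta_0,\sigma\gamma)$ is an interior point.

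**Summing over the retained rows.** Suppose that $\kappa<1$. For $\eta=(\theta,r)$, let $a_i=\exp\{-(y_i-f_i^T\theta)^2/(2r^2)\}$ and

$$
M_n(\eta)=\min_{\mu}\frac1n\Big\{\sum_{i=1}^n\log(1+e^\mu a_i)-\mu h\Big\}-\frac\nu n\log r .
$$

At the minimizing $\mu$, the weights $w_i=e^\mu a_i/(1+e^\mu a_i)$ sum to $h$. As in Hájek (1964), let the random set $\mathcal I$ contain each row $i$ independently with probability $w_i$. By (3), the marginal density of $\eta$ is proportional to $e^{nM_n(\eta)}\,r^{-1}\varphi(\theta;r^2\Gamma)\,D_n(\eta)$, where

$$
D_n(\eta)=\sqrt n\ \mathbb E_{\mathcal I}\big[\det(F_{\mathcal I}^TF_{\mathcal I}/n)^{1/2}\,\mathbf 1(|\mathcal I|=h)\big].
$$

We use the local limit theorem for a sum $N$ of independent Bernoulli variables with variance $v$ (see Pitman, 1997):

$$
\sup_j\big|\mathbb P(N=j)-\varphi(j-\mathbb EN;v)\big|\le C/v. \tag{19}
$$

For clean data, the variance of $|\mathcal I|$ is of order $n$, uniformly on $\mathcal K$. By Chebyshev's inequality, $F_{\mathcal I}^TF_{\mathcal I}/n$ deviates from its mean by a fixed amount with probability $O_P(1/n)$. Its determinant is at most $\det(F^TF/n)$. By (19) and the uniform law of large numbers, $D_n$ converges in probability, uniformly on $\mathcal K$, to a positive continuous function.

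The same limit holds after conditioning on $i\in\mathcal I$. Hence, uniformly on $\mathcal K$,

$$
\Pi(i\in I\mid\eta)=w_i\,(1+o_P(1)). \tag{20}
$$

**The limiting criterion.** For bounded $\mu$ and $\eta\in\mathcal K$, the derivatives of the summands of $M_n$ are dominated by polynomials in $(\|f_i\|,|e_i|)$. The uniform law of large numbers and the implicit function theorem show that $M_n$ converges in probability in $C^2(\mathcal K)$ to

$$
M(\theta,r)=\Phi(r/\sigma_\theta)-(\kappa-\tau)\log\sigma_\theta,\qquad \sigma_\theta^2=\sigma^2+\|\theta-\theta_0\|^2,
$$

where
$$\Phi(x)=\min_\mu\big\{\mathbb E\log(1+e^{\mu-\zeta^2/(2x^2)})-\kappa\mu\big\}-(\kappa-\tau)\log x.$$

We have $x\Phi'(x)=x^{-2}\mathbb E\zeta^2w-(\kappa-\tau)$, with $w$ taken at scale $x$. By (18), $\Phi$ has a unique, nondegenerate maximum at $\gamma$. So $M$ has a unique, nondegenerate maximum at $\eta_0$. Its Hessian there is block diagonal, with $\theta$-block $-(\kappa-\tau)\sigma^{-2}\mathbf I_k$.

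For $\kappa=1$, the same conclusions hold directly, with $w_i=1$, constant $D_n$, and
$$M_n(\eta)=-\|y-F\theta\|^2/(2nr^2)-(\nu/n)\log r.$$

**Parts (I) and (II).** We use Laplace's method, as in Chernozhukov and Hong (2003). Let $\tilde\eta=(\tilde\theta,\tilde r)$ maximize $M_n$ on $\mathcal K$. Then $\tilde\eta\to\eta_0$, and with probability tending to one,
$$M_n(\eta)\le M_n(\tilde\eta)-c\|\eta-\tilde\eta\|^2\quad\text{on }\mathcal K.$$
By Taylor expansion and dominated convergence, the law of $\sqrt n(\eta-\tilde\eta)$ under $\Pi(\cdot\mid\mathcal K)$ converges to a centered normal law, together with its first two moments.

By Theorem 1(I), this vector has mean $o_P(1)$ and second moment $O_P(1)$ under $\Pi'(\cdot\mid\mathcal K)$ as well. Since the supports are disjoint, Theorem 1(II) yields

$$
B\|\bar\beta\|^2=\frac1B\sum_{g=1}^B\|\hat\beta^g\|^2=\sigma^2\gamma^2+o_P(1),\qquad
\sqrt n(\Lambda\bar\beta-\tilde\theta)=O_P(B^{-1/2})+o_P(1).
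$$

It remains to find the law of $\tilde\theta$. At $\eta_0$, the weights $w_i$ depend only on the errors, and
$$\sqrt n\,\nabla_\theta M_n(\eta_0)=\frac1{\sqrt n\,\sigma^2\gamma^2}\sum_iw_ie_if_i .$$
Given the errors, this vector is centered normal. Its covariance converges to $\sigma^{-2}\gamma^{-4}\,\mathbb E[\zeta^2w^2]\,\mathbf I_k$. The derivative $\partial_rM_n(\eta_0)$ is $O_P(n^{-1/2})$ by the central limit theorem and the delta method.

Inverting the Hessian shows that $\sqrt n(\tilde\theta-\theta_0)$ is asymptotically centered normal, with covariance
$$\frac{\sigma^2\,\mathbb E\zeta^2w^2}{(\kappa-\tau)^2\gamma^4}\,\mathbf I_k=\frac{\sigma^2}{\operatorname{eff}(\kappa,\tau)}\,\mathbf I_k .$$
The statement about row $i$ follows from (20), the concentration of $\eta$ at $\eta_0$, and the law of large numbers.

**Part (III).** Let $M_n^c$ be the criterion for the contaminated data. For any $\mu$, the replacements change $\sum_iw_i$ by at most $\alpha n$. Since $[\kappa-\alpha_0,\kappa+\alpha_0]\subset(0,1)$, the minimizing $\mu$ stays in a fixed bounded interval, uniformly on $\mathcal K$, with probability tending to one.

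Each summand lies in $[0,\log(1+e^\mu)]$, so $|M_n^c-M|\le C\alpha+o_P(1)$ on $\mathcal K$. The clean rows keep the variance of $|\mathcal I|$ of order $n$. By (6) and (19), $n^{-C}\le D_n\le n^C$.

For each fixed $\epsilon>0$, the part of $\mathcal K$ where $M<M(\eta_0)-2C\alpha-\epsilon$ therefore has exponentially small posterior probability. Also, on $\mathcal K$,
$$M(\eta_0)-M(\theta,r)\ge(\kappa-\tau)\log(\sigma_\theta/\sigma)\ge c\|\theta-\theta_0\|^2 .$$
By Theorem 1, with probability tending to one all $B$ draws satisfy $\|\theta^g-\theta_0\|^2\le C(\alpha+\epsilon)$ and $r^g\le C$. Averaging proves (III). ∎

## Appendix E: Proof of Theorem 3

A $t$-sparse vector satisfies $\|\Lambda\beta\|\le\sqrt t\,\|\beta\|/c_0$. Either $\|\Lambda\beta-\theta_0\|\ge\|\theta_0\|/2$ or $\|\beta\|^2\ge c/t$, so $\mathcal E(\beta)\ge c/t$. It therefore suffices to treat $t\ge C_3\sqrt{n\log n}$, for a large constant $C_3$.

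Define
$$\mathcal L(v)=\min_{\theta,\,|I|=h}\|(v-F\theta)_I\|.$$
This function is 1-Lipschitz and homogeneous, and $\mathcal L(y)=\mathcal L(e)$. The square root of the RBSS objective at $\beta$ is at least $\mathcal L(e-\Xi\beta)$. By union bounds, the estimates below hold simultaneously over $(t,h)$ with probability tending to one.

**A short coefficient vector gains little.** Let $\xi\sim N(0,\mathbf I_n)$ be independent of the data, and put $\psi(r)=\mathbb E[\mathcal L(e-r\xi)\mid e,F]$. This is 1-Lipschitz in $e$ and $\sqrt n$-Lipschitz in $r$. Its mean given $F$ is proportional to $(\sigma^2+r^2)^{1/2}$, which increases with $r$. Gaussian concentration on a grid gives
$$\psi(r)\ge\mathcal L(e)-C\sqrt{\log n}\quad\text{for all }r\in[0,1].$$

Given $(e,F)$, the variable $\mathcal L(e-\Xi\beta)$ has mean $\psi(\|\beta\|)$ and is $\|\beta\|$-Lipschitz in $\Xi$. The $t$-sparse vectors in the unit ball have a $1/p$-net of size at most $(3p^2)^t$, and $\|\Xi\|\le3\sqrt p$. Concentration on this net shows that every such vector satisfies

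$$
\mathcal L(e-\Xi\beta)\ge\mathcal L(e)-C\sqrt{\log n}-C\|\beta\|\sqrt{t\log n}. \tag{21}
$$

**The optimum gains more.** Let $(\theta^\circ,I^\circ)$ attain $\mathcal L(y)$. The slab argument of Appendix D gives
$$cn(1+\|\theta^\circ\|^2)\le\mathcal L(e)^2\le Cn.$$
Fix disjoint sets $S_1,S_2$ of size $\lfloor t/2\rfloor$ with $\Lambda_{S_1}\Lambda_{S_1}^T\succeq ct\mathbf I_k$. They exist by Hoeffding's inequality.

There is a vector $\beta_1$, supported on $S_1$ and independent of $\Xi$, with $\Lambda\beta_1=\theta^\circ$ and $\|\beta_1\|^2\le C/t$. Its squared residual norm on $I^\circ$ is at most
$$\mathcal L(e)^2+C\sqrt{n\log n/t}+Cn/t,$$
so the residual norm is at most $\mathcal L(e)+C$.

The vectors supported on $S_2$ with $\Lambda v=0$ form a space of dimension between $t/3$ and $t/2$. The matrix $X_{I^\circ}$ maps it to a uniformly random subspace of $\mathbb R^h$, independent of that residual. Projection onto this subspace removes a fraction at least $t/(6n)$ of the squared norm, with probability at least $1-2e^{-ct}$. The square root of the optimal objective is thus at most

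$$
\mathcal L(e)+C-ct/\sqrt n. \tag{22}
$$

If $\|\hat\beta\|>1$, the theorem holds trivially. Otherwise, (21) and (22) give $\|\hat\beta\|\sqrt{t\log n}\ge ct/\sqrt n$ when $C_3$ is large. Hence
$$\mathcal E(\hat\beta)\ge\|\hat\beta\|^2\ge\frac{ct}{n\log n}\ge\frac c{\sqrt{n\log n}}.\qquad∎$$
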